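# The cost of stale multipliers in a stochastic perturbed augmented Lagrangian method with constant penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the number $m$ of constraints limits the stochastic gradient descent and perturbed ascent method (SGDPA) of Singh and Necoara. We consider strongly convex problems whose domain, gradients and root mean square multiplier are bounded independently of $m$. The method starts from zero multipliers and uses a constant penalty $\rho$, a perturbation $\tau\in[0,1)$ and stepsizes at most $2/(1+\rho)$, as its original analysis requires. For the best penalty and the best deterministic stepsizes and averaging weights, we prove that the worst-case expected error after $2\le K\le m$ iterations is
$$\Theta\Big(\frac{\log K}{K}+\frac{1-\tau}{\sqrt m}\Big).$$
The second term is caused by multipliers that are stored early and remain out of date. For $\tau\le1/2$, reaching a small accuracy $\epsilon$ takes $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ iterations when $m\ge C\epsilon^{-2}$, but $\Theta(m\log\frac1{m\epsilon^2})$ iterations when $\epsilon^{-1}\le m\le c\epsilon^{-2}$. The maximum over $m$ is $\Theta(\epsilon^{-2})$, the same as without strong convexity. A fixed Slater margin lowers this maximum to $\epsilon^{-3/2}$, up to logarithmic factors, and no further. In contrast, a linearly growing penalty with $\tau\ge1/2$ gives error $\mathcal O(1/K)$ for every $m$. None of our upper bounds assumes bounded dual iterates.

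**MSC classification:** 90C25, 90C06, 90C60, 65K05.

## 1. Introduction

This paper studies the limits of stochastic multiplier methods for the convex problem
$$F^*=\min_{x\in\mathcal Y\subseteq\mathbb R^n}F(x)\quad\text{subject to}\quad h_j(x)\le0\quad\forall j=1:m, \tag{1}$$
where projecting onto $\mathcal Y$ is easy and $m$ is large. Singh and Necoara [12] proposed the SGDPA method for this problem. Each of its iterations takes a gradient step on one random term of a perturbed augmented Lagrangian and then updates one random multiplier. We ask how fast this method can be made to converge, and how the answer depends on $m$.

*Motivation.* Constraints are sampled because a pass over all of them is expensive, as in scenario approximations of robust problems [1]. The first $m$ iterations are therefore of particular interest, and an asymptotic rate whose constant depends on $m$ says little about them.

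A classical advantage of multipliers over quadratic penalties is that the penalty parameter can remain constant [11]. Sampling, however, introduces a delay. A multiplier computed at a poor iterate keeps its value for about $m$ iterations, and it acts on the primal variable whenever its constraint is drawn. We show that this delay determines the worst-case complexity of SGDPA.

*Related work.* SGDPA takes its dual perturbation from the deterministic method of Lu [7]. Assuming bounded dual iterates, [12] states rates of order $k^{-1/2}$ for convex objectives and $k^{-1}$ for strongly convex ones, up to logarithms. With the dual bound proved there, the stated rates are $k^{-1/4}$ and $k^{-1/2}$. The constants depend on the assumed dual bound in the first case and on $m$ in the second.

The closest earlier algorithm is the primal-dual stochastic gradient method (PDSG) of Xu [14], which also updates one multiplier at a time. Its strongly convex rate is $\mathcal O(\log k/k)$, and the logarithm disappears if the dual iterates are assumed bounded. Other stochastic methods use penalties and store no multipliers [2, 5, 9, 10]. In particular, Fercoq, Alacaoglu, Necoara and Cevher [2] obtain $\mathcal O(\log k/k)$ for possibly infinitely many linear constraints by increasing the penalty.

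On the negative side, Liu et al. [6] show that noisy constraint values can bias the equilibria of augmented primal-dual dynamics. Our constraint values are exact, and the obstruction is transient. Li et al. [4] give tight bounds in the accuracy for a family of constant-penalty methods on nonconvex problems. We know of no earlier lower bound that measures the cost of outdated multipliers in SGDPA or PDSG.

Our upper bounds use several known tools. The conversion of a penalized gap into optimality and feasibility errors follows [2]. Dual regularization is used to absorb gradient terms that grow with the multipliers, as in [8]. Linear averaging weights and two-phase stepsizes come from [3, 13]. All proofs are given below, and no result of [12] is used in them.

*Contributions.* We work with the normalized strongly convex class of Section 2, with $\lambda_0=0$, and with stepsizes at most $2/(1+\rho)$. The main contributions are:

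(i) We prove a lower bound for every constant penalty, every perturbation, and all deterministic stepsizes and averaging weights (Theorem 1). The hard problems have at most two variables, quadratic objectives and affine constraints. For $\tau\le1/2$, the worst-case expected error stays above $c/\sqrt m$ during the whole first pass. Up to logarithms, this plateau persists for $m/16$ iterations with probability at least $1/2$, even if the stepsizes are adaptive and the best convex combination of iterates is chosen in hindsight (Theorem 2).

(ii) We prove upper bounds that match within constant factors during the first pass, and within logarithmic factors under a Slater margin (Corollary 1). For $\tau\le1/2$ and small $\epsilon$, the best deterministic tuning has the following complexity (Corollary 2).

| Problems | Iterations for expected error $\epsilon$ |
|---|---|
| $\epsilon^{-1}\le m\le c\epsilon^{-2}$ | $\Theta\big(m\log\frac1{m\epsilon^2}\big)$ |
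| $m\ge C\epsilon^{-2}$ | $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ |
| worst $m$ | $\Theta(\epsilon^{-2})$ |
| worst $m$, Slater margin $s\in[\sqrt\epsilon,1/3]$ | $s^{-1}\epsilon^{-3/2}$, up to a factor $\log^2\epsilon^{-1}$ |

Thus the exponent $1/2$ cannot be improved uniformly in $m$ for strongly convex problems. Under a fixed Slater margin, the best uniform exponent is $2/3$.

(iii) We show that the constant penalty is responsible for the plateau. With a linearly growing penalty and $\tau\ge1/2$, the same iteration has error $\mathcal O(1/K)$, with no logarithm and no dependence on $m$ (Theorem 5).

*Content.* Section 2 fixes the notation and the problem class. Section 3 recalls SGDPA and derives its basic inequalities. Section 4 contains the lower bounds, and Section 5 the upper bounds and the resulting complexity.

## 2. Notations and assumptions

We assume $m\ge4$ and write $h=(h_1,\dots,h_m)$. Positive parts are taken componentwise. For $a,b\in\mathbb R^m$, let
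$$\langle a,b\rangle_m=\frac{\langle a,b\rangle}{m},\qquad \|a\|_m=\frac{\|a\|}{\sqrt m},\qquad |a|_m=\frac{\|a\|_1}{m}\le\|a\|_m .$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The notation $f\asymp g$ means $cg\le f\le Cg$. We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches a level $z$ with probability at most $1/z$.

**Assumption 1.** The set $\mathcal Y$ is closed and convex, with diameter at most $4$. The functions $F$ and $h_j$ are continuously differentiable and convex, and $F$ is $1$-strongly convex. Moreover, $\|\nabla F\|\le4$ and $\|\nabla h_j\|\le1$ on $\mathcal Y$.

**Assumption 2.** There are a feasible $x^*$ and a vector $y\ge0$ with $\|y\|_m\le1$ such that
$$0\in\nabla F(x^*)+\mathcal N_{\mathcal Y}(x^*)+\frac1m\sum_{j=1}^my^j\nabla h_j(x^*),\qquad y^jh_j(x^*)=0\quad\forall j=1:m .$$

Here $\mathcal N_{\mathcal Y}$ is the normal cone. In the notation of [12], $y=(1-\tau)\lambda^*$, and the bounds there also involve $\|\lambda^*\|^2/m$. By convexity, $x^*$ minimizes $F+\langle y,h\rangle_m$ over $\mathcal Y$. Hence
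$$F(x)-F^*\ge-\|h(x)_+\|_m\qquad\forall x\in\mathcal Y. \tag{2}$$

**Assumption 3.** For a given $s\in[0,1/3]$, some $\bar x\in\mathcal Y$ satisfies $h_j(\bar x)\le-s$ for all $j=1:m$.

For $s=0$, Assumption 3 imposes nothing. Let $\mathcal P_m(s)$ be the class of problems satisfying Assumptions 1–3, in any dimension and with any starting point $x_0\in\mathcal Y$. Our hard problems have $\nabla^2F=I$ and affine constraints. Adding the Lipschitz gradient assumption of [12] therefore changes none of the results.

We measure accuracy by the sum of the two criteria used in [12]:
$$\operatorname{err}(x)=|F(x)-F^*|+|h(x)_+|_m .$$
Note that $\operatorname{err}\le20$ on $\mathcal Y$.

## 3. The SGDPA method and its properties

Fix $\rho>0$ and $\tau\in[0,1)$, and put $\theta=1-\tau$.

**Algorithm 1 (SGDPA [12]).** Start from $x_0\in\mathcal Y$ and $\lambda_0=0$. For $k\ge0$, draw $j_k$ and $\bar j_k$ independently and uniformly from $1:m$, and set
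$$\pi_k=\big(\theta\lambda_k^{j_k}+\rho h_{j_k}(x_k)\big)_+,\quad g_k=\nabla F(x_k)+\pi_k\nabla h_{j_k}(x_k),\quad x_{k+1}=\Pi_{\mathcal Y}(x_k-\alpha_kg_k), \tag{3}$$
$$\lambda_{k+1}^{\bar j_k}=\big(\theta\lambda_k^{\bar j_k}+\rho h_{\bar j_k}(x_{k+1})\big)_+,\qquad \lambda_{k+1}^j=\lambda_k^j\quad\text{for }j\ne\bar j_k. \tag{4}$$

Let $\mathcal F_k$ be generated by the indices drawn before iteration $k$, and let $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$.

The theorems of [12] require $\alpha_k\le2/L$, where the smoothness bound $L$ for the augmented Lagrangian is at least $1+\rho$ in our normalization. We keep only the consequence
$$0<\alpha_k\le\frac2{1+\rho}, \tag{5}$$
and we do not require the stepsizes to be monotone.

**Definition 1.** A *tuning* for $K$ iterations consists of a penalty $\rho$, deterministic stepsizes satisfying (5), and deterministic weights $w_0,\dots,w_K\ge0$ with sum one. It may depend on $K,m,\tau$ and $s$. Its output is $\hat x=\sum_{k=0}^Kw_kx_k$. We define
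$$\mathcal E_s(K,m,\tau)=\inf_{\text{tunings}}\ \sup_{\mathcal P_m(s)}\ \mathbb E[\operatorname{err}(\hat x)] .$$
The *complexity* $\mathcal K_s(\epsilon,m)$ is the least $K$ such that $\mathcal E_s(K,m,\tau)\le\epsilon$ for some $\tau\le1/2$.

Since weights may vanish, $\mathcal E_s$ is nonincreasing in $K$. To bound the error from above, we use the convex functions
$$\Phi(x)=F(x)-F^*+3\|h(x)_+\|_m,\qquad Q(x)=F(x)-F^*+\frac\rho4\|h(x)_+\|_m^2+\frac9\rho .$$

**Lemma 1.** *Under Assumptions 1 and 2, every $x\in\mathcal Y$ satisfies*
$$\operatorname{err}(x)\le\Phi(x)\le Q(x),\qquad \rho\|h(x)_+\|_m^2\le8Q(x). \tag{6}$$

*Proof.* Let $H=\|h(x)_+\|_m$. By (2), $|F(x)-F^*|\le F(x)-F^*+2H$, which gives the first inequality. The second follows from $3H\le\rho H^2/4+9/\rho$. Finally, (2) gives $Q(x)-\rho H^2/8\ge\rho H^2/8-H+9/\rho\ge0$. ∎

The next lemma provides the main recurrences. It allows a part $a$ of the multiplier vector to be treated separately. Only Section 5.2 needs $a\ne0$. Put
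$$D_k=\|x_k-x^*\|^2,\qquad \omega(z)=\min\{2z^2,8z\}.$$

**Lemma 2.** *Let Assumptions 1 and 2 hold and let $\alpha_k\le1/(52\rho)$. For an $\mathcal F_k$-measurable vector $a\ge0$, define $b_i=(\lambda_i-a)_+$ for $i=k,k+1$, and*
$$R_k=\frac{20}\rho+\omega(\theta|a|_m)+12\alpha_k\theta^2\|a\|_m^2 .$$
*Then*
$$\frac{\mathbb E_kD_{k+1}}{\alpha_k}\le\Big(\frac1{\alpha_k}-\frac12\Big)D_k+\frac{3\theta^2}{2\rho}\|b_k\|_m^2-2Q(x_k)+R_k, \tag{7}$$
$$\mathbb E_k\Big[\frac{D_{k+1}}{\alpha_k}+\frac{\|b_{k+1}\|^2}\rho\Big]\le\Big(\frac1{\alpha_k}-\frac12\Big)D_k+\Big(1+\frac{3\theta^2-2}{2m}\Big)\frac{\|b_k\|^2}\rho-2Q(x_k)+R_k. \tag{8}$$

*Proof.* For scalars $b\ge0$, $z\in\mathbb R$ and $p=(\theta b+\rho z)_+$, checking the cases $p>0$ and $p=0$ gives
$$2\rho pz=p^2-\theta^2b^2+(p-\theta b)^2\ge p^2-\theta^2b^2+\rho^2z_+^2. \tag{9}$$

Write $\alpha=\alpha_k$, $H=\|h(x_k)_+\|_m$, $\Gamma=\mathbb E_k\|g_k\|^2$ and $p=(\theta b_k+\rho h(x_k))_+$. Since $b_k\le\lambda_k\le b_k+a$, we have $0\le\pi_k-p^{j_k}\le\theta a^{j_k}$. Convexity gives $\langle\nabla h_j(x_k),x_k-x^*\rangle\ge h_j(x_k)$. By nonexpansiveness of the projection and strong convexity of $F$,
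$$\frac{\mathbb E_kD_{k+1}}\alpha\le\Big(\frac1\alpha-1\Big)D_k-2(F(x_k)-F^*)-2\langle p,h(x_k)\rangle_m+2\theta|a|_m\sqrt{D_k}+\alpha\Gamma .$$
As $D_k\le16$, we have $2z\sqrt{D_k}\le D_k/2+\omega(z)$ for $z\ge0$. Together with (9), this yields
$$\frac{\mathbb E_kD_{k+1}}\alpha\le\Big(\frac1\alpha-\frac12\Big)D_k-2(F(x_k)-F^*)-\rho H^2+\frac{\theta^2\|b_k\|_m^2-\|p\|_m^2}\rho+\omega(\theta|a|_m)+\alpha\Gamma. \tag{10}$$

For the dual step, let $q=(\theta b_k+\rho h(x_{k+1}))_+$. Since $\theta\lambda_k-a\le\theta b_k$, we have $b_{k+1}^{\bar j_k}\le q^{\bar j_k}$. Also $\|q\|_m\le\|p\|_m+\rho\alpha\|g_k\|$. Given $\mathcal F_k$, the index $\bar j_k$ is independent of $q$. Using $\rho\alpha\le1$, we get
$$\frac{\mathbb E_k\|b_{k+1}\|^2-\|b_k\|^2}\rho\le\frac{\|p\|_m^2-\|b_k\|_m^2}\rho+\alpha(\|p\|_m^2+2\Gamma). \tag{11}$$

Finally, $\Gamma\le32+4\|p\|_m^2+4\theta^2\|a\|_m^2$ and $\|p\|_m^2\le2\theta^2\|b_k\|_m^2+2\rho^2H^2$. Therefore
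$$\alpha(\|p\|_m^2+3\Gamma)\le\frac2\rho+\frac{\theta^2}{2\rho}\|b_k\|_m^2+\frac\rho2H^2+12\alpha\theta^2\|a\|_m^2 .$$
Using this bound in (10) gives (7). Using it in the sum of (10) and (11) gives (8). ∎

## 4. Lower bounds for SGDPA

We use two families of problems. The first shows that a small penalty leaves an error of order $1/\rho$ during the first pass. The second shows that a large penalty creates an error of order $\theta^2\rho/m$.

### 4.1. Two hard problems and their properties

For $0<\eta\le1/2$, the *interval problem* is
$$\mathcal Y=[-1,\eta],\qquad F(x)=\tfrac12(x-1)^2,\qquad h_j(x)=x,\qquad x_0=\eta .$$
It has $x^*=0$ and $y=\mathbf 1$, and it belongs to $\mathcal P_m(s)$ for every $s\le1/3$. Moreover, $\operatorname{err}(x)\ge x_+$.

**Lemma 3.** *For the interval problem, let $n^j$ count the indices $k<K$ with $\bar j_k=j$. Put $d_k=\eta-x_k$ and $X_k=\rho\eta(1+n^{j_k})-1/2$. Then, for $k<K$,*
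$$d_{k+1}\le(d_k+\alpha_kX_k)_+ .$$

*Proof.* Each dual update increases a multiplier by at most $\rho\eta$, so $\pi_k\le\rho\eta(1+n^{j_k})$. Since $F'(x_k)\le-1/2$, we have $g_k\le X_k$. Hence $x_{k+1}\ge\min\{\eta,x_k-\alpha_kX_k\}$. ∎

For an integer $N\ge1$, let $\delta=(8N)^{-1/2}$. The *wedge problem* has variable $x=(u,v)$ and data
$$\mathcal Y=\{(u,v):u\ge0,\ \delta(u-1)\le v\le2\delta\},\qquad F(x)=\tfrac12\|x\|^2,\qquad h_j(x)=v,\qquad x_0=(3,2\delta).$$
The set $\mathcal Y$ is a thin triangle with tip $x_0$. The problem has $x^*=0$, $y=0$ and the Slater point $(0,-\delta)$. It belongs to $\mathcal P_m(s)$ whenever $s\le\delta$.

The idea is as follows. Near the tip, the lower edge keeps the iterates infeasible for $N$ steps, so $N$ multipliers of size about $\rho\delta$ are stored. Afterwards, these push $v$ below zero with mean force about $\theta\rho\delta N/m$, and they keep acting down to $v\approx-\theta\delta$. For $N\approx m/\rho$, the resulting error is of order $\theta^2\delta^2\approx\theta^2\rho/m$.

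To make this precise, let $A$ be the event that $j_k,\bar j_k\notin\{\bar j_0,\dots,\bar j_{k-1}\}$ for all $k<N$. For $k\ge N$, define the stale set and the indicator of drawing from it:
$$J_k=\{\bar j_0,\dots,\bar j_{N-1}\}\setminus\{\bar j_N,\dots,\bar j_{k-1}\},\qquad \xi_k=\mathbf 1\{j_k\in J_k\}.$$
We follow the linear function $\ell(x)=u-v$ through
$$L_k=\min\{1,\ 4\ell(x_k)/(\theta\delta)\}.$$

**Lemma 4.** *Consider the wedge problem with $N\le\sqrt m/2$ and $\rho\ge12N$, and any stepsizes satisfying (5). Then $\mathbb P(A)\ge3/4$. On $A$, we have $L_k=1$ for $k\le N$ and*
$$L_{k+1}\ge\min\{1,\ (1-\alpha_k)L_k+2\alpha_k\rho\xi_k\}\qquad\forall k\ge N. \tag{12}$$
*Moreover, every convex combination of iterates satisfies*
$$\operatorname{err}\Big(\sum_kw_kx_k\Big)\ge\frac{\theta^2}{512N}\Big(\sum_kw_kL_k\Big)^2. \tag{13}$$

*Proof.* A union bound gives $\mathbb P(A^c)\le N(N-1)/m\le1/4$. Note that $\alpha_k\le1/6$.

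The point $(1-\alpha_k)x_k$ lies in $\mathcal Y$, and the point projected in (3) lies vertically below it at distance $\alpha_k\pi_k$. Suppose the latter point is outside $\mathcal Y$. Its orthogonal projection onto the line $v=\delta(u-1)$ decreases $u$ by at most $\delta\alpha_k\pi_k$. This projection is $x_{k+1}$ if its first coordinate is nonnegative, and otherwise $x_{k+1}=(0,-\delta)$. In both cases $x_{k+1}$ lies on the lower edge, where $\ell=(1-\delta)u+\delta\ge\delta$. Thus, whether or not the projection is active,
$$u_{k+1}\ge(1-\alpha_k)u_k-\delta\alpha_k\pi_k,\qquad \ell(x_{k+1})\ge\min\{\delta,\ (1-\alpha_k)\ell(x_k)+\alpha_k\pi_k\}. \tag{14}$$
In particular, $\ell(x_k)\ge0$ for all $k$. Since $\operatorname{err}(x)\ge F(x)\ge\ell(x)^2/4$, linearity of $\ell$ proves (13).

Now suppose that $A$ occurs. For $k<N$ we have $\lambda_k^{j_k}=0$, so $\pi_k\le2\rho\delta$. By (14),
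$$u_{k+1}\ge u_k-6/\rho-4\delta^2\ge u_k-1/N .$$
Hence $u_k\ge2$, $v_k\ge\delta$ and $L_k=1$ for $k\le N$. It follows from (4) that $\lambda_k^j\ge\rho\delta$ whenever $k\ge N$ and $j\in J_k$.

Let $k\ge N$. If $\ell(x_k)>\theta\delta/2$, then (14) gives $L_{k+1}=1$. Otherwise $v_k\ge-\ell(x_k)\ge-\theta\delta/2$, so $\pi_k\ge\xi_k\rho\theta\delta/2$. Then (14) gives (12). ∎

### 4.2. Lower bounds when the stepsizes are deterministic

**Lemma 5.** *For every tuning, the interval problem with $\eta=[27(1+\rho)(1+K/m)]^{-1}$ satisfies $\mathbb E[\operatorname{err}(\hat x)]\ge\eta/4$.*

*Proof.* Each $n^j$ is binomial, so $\mathbb Ee^{4n^j}\le e^{54K/m}$. By Markov's inequality, with probability at least $1/2$,
$$\frac1m\sum_{j=1}^me^{4(1+n^j)}\le2e^{4+54K/m}\le e^{2/(\rho\eta)} .$$
Condition on a sequence of dual indices with this property. The variables $X_i$ are then independent, and $\mathbb Ee^{4X_i/(\rho\eta)}\le1$. Since $\alpha_i\le2/\rho$, Jensen's inequality gives $\mathbb Ee^{2\alpha_iX_i/\eta}\le1$.

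Lemma 3 implies $d_k\le\max_{0\le t\le k}\sum_{i=t}^{k-1}\alpha_iX_i$. Applying Ville's inequality with the summands in reverse order gives $\mathbb P(d_k\ge z)\le e^{-2z/\eta}$. Thus $\mathbb Ed_k\le\eta/2$ for every $k\le K$, and the conditional mean of $\hat x$ is at least $\eta/2$. ∎

**Lemma 6.** *Let $N\le\sqrt m/2$. For every tuning with $\rho\ge12N$, the wedge problem satisfies*
$$\mathbb E[\operatorname{err}(\hat x)]\ge c\,\theta^2e^{-4K/m}\min\Big\{\frac1N,\ \frac{\rho^2}m\max\Big\{\frac Nm,\frac1K\Big\}\Big\}.$$

*Proof.* We condition on $A$ throughout. We separate the effect of the starting point from that of the stale multipliers. Set $P_k=1$ and $Z_k=0$ for $k\le N$. For $k\ge N$, set
$$P_{k+1}=(1-\alpha_k)P_k,\qquad Z_{k+1}=(1-\alpha_k)Z_k+\frac{\alpha_k\rho}4\xi_k(1-Z_k).$$
Both sequences stay in $[0,1]$, and $P_k$ is deterministic. By (12) and induction, $L_k\ge(P_k+Z_k)/2$.

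For $N\le k<K$,
$$\mathbb E\xi_k=\frac Nm\Big(1-\frac1m\Big)^{k-N}\ge\frac Nme^{-2K/m},\qquad \mathbb E[\xi_kZ_k]\le\frac Nm\mathbb EZ_k .$$
With $\kappa=\rho N/(4m)$ and $\sigma=e^{-2K/m}\kappa/(1+\kappa)$, it follows that
$$\sigma-\mathbb EZ_{k+1}\le\big(1-\alpha_k(1+\kappa)\big)(\sigma-\mathbb EZ_k).$$
The factor lies in $[0,1-\alpha_k]$, because $\alpha_k\le1/6$ and $\alpha_k\kappa\le1/2$. Hence $\mathbb EZ_k\ge\sigma(1-P_k)$ for all $k\le K$.

Let hats denote averages with the weights $w_k$. If $\hat P\ge1/2$, then $\hat L\ge1/4$. Otherwise $\mathbb E\hat Z\ge\sigma/2$. The variable $\hat Z$ vanishes unless $\xi_k=1$ for some $k<K$, which has probability at most $\min\{1,KN/m\}$. By the Cauchy–Schwarz inequality, in both cases
$$\mathbb E\hat L^2\ge\frac1{16}\min\Big\{1,\ \sigma^2\max\Big\{1,\frac m{KN}\Big\}\Big\}.$$
The claim follows from $\sigma\ge\frac12e^{-2K/m}\min\{1,\kappa\}$, (13) and $\mathbb P(A)\ge3/4$. ∎

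We now combine these estimates. Write $K_s=\min\{K,s^2m\}$, with $1/K_0=\infty$.

**Theorem 1.** *For every $K\ge1$, $s\in[0,1/3]$, $\tau\in[0,1)$ and every tuning,*
$$\sup_{\mathcal P_m(s)}\mathbb E[\operatorname{err}(\hat x)]\ge c\Big[\frac1{(1+\rho)(1+K/m)}+e^{-8K/\rho}+\theta^2e^{-4K/m}\min\Big\{1,\frac\rho m,\frac{\rho^2}{mK_s}\Big\}\Big].$$

*Proof.* It suffices to obtain each term separately. The first is Lemma 5.

If $\rho<3$, the second term is at most a constant times the first. If $\rho\ge3$, take $\mathcal Y=[0,1]$, $F(x)=x^2/2$, $h_j(x)=x-1$ and $x_0=1$. The multipliers stay zero and $\alpha_k\le1/2$. Thus $x_k=\prod_{i<k}(1-\alpha_i)\ge e^{-4K/\rho}$ for $k\le K$, which gives the second term.

If $\rho<6\sqrt m$, the third term is at most a constant times the first. Otherwise, take
$$N=\max\Big\{1,\Big\lfloor\min\Big\{\frac m\rho,\frac1{8s^2}\Big\}\Big\rfloor\Big\}.$$
Then $N\le\sqrt m/2\le\rho/12$ and $\delta\ge s$, so Lemma 6 applies to a problem in $\mathcal P_m(s)$. Moreover,
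$$\frac1N\ge\min\Big\{1,\frac\rho m\Big\},\qquad \frac{\rho^2N}{m^2}\ge\frac1{16}\min\Big\{\frac\rho m,\frac{\rho^2}{s^2m^2}\Big\}.$$
Inserting these bounds in Lemma 6 gives the third term. ∎

### 4.3. Lower bounds when the stepsizes are adaptive

The plateau does not depend on rare events or on a particular averaging rule. The next result allows any stopping test. It also covers the warm-started restarts of [12], provided that their stepsizes satisfy (5).

**Theorem 2.** *Let $m\ge16$ and $K=\lfloor m/16\rfloor$. For every $\rho>0$ there is a problem in $\mathcal P_m(0)$ with the following property. For every $\tau\in[0,1)$ and all $\mathcal F_k$-measurable stepsizes $\alpha_k$ satisfying (5), with probability at least $1/2$,*
$$\operatorname{err}(x)\ge\frac{c\,\theta^2}{\sqrt m\log^2m}\qquad\forall x\in\operatorname{conv}\{x_0,\dots,x_K\}.$$

*Proof.* *Case 1: $\rho\le128\sqrt m\log m$.* Let $r=\lceil\log_2m\rceil+2$, and take the interval problem with $\eta=[2(1+\rho)r]^{-1}$. We have
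$$\mathbb P\big(\max_jn^j\ge r\big)\le m\binom Kr m^{-r}\le\frac m{r!}\le\frac12 .$$
Outside this event every $X_k$ is nonpositive. By Lemma 3, $x_k=\eta$ for all $k\le K$, and the claim follows.

*Case 2: $\rho>128\sqrt m\log m$.* Take the wedge problem with $N=\lfloor\sqrt m/2\rfloor\ge\sqrt m/4$. By (13), it suffices to show that $\min_{k\le K}L_k\ge1/2$ with probability at least $1/2$. This follows from Lemma 4 if $K\le N$, so let $K>N$ and condition on $A$.

The expected size of $J_N\setminus J_K$ is at most $N/16$. Hence, with probability at least $7/8$, we have $q_i:=|J_i|/m\ge1/(8\sqrt m)$ for all $N\le i\le K$.

Put $\zeta_i=\alpha_i\rho/4\le1$. Then $\mathbb E_ie^{-\zeta_i\xi_i}\le e^{-\zeta_iq_i/2}$. Apply Ville's inequality for each starting time $t$ and take a union bound. With probability at least $1-K/m\ge15/16$,
$$\sum_{i=t}^{k-1}\zeta_i\xi_i\ge\frac12\sum_{i=t}^{k-1}\zeta_iq_i-\log m\qquad\text{for all }N\le t<k\le K .$$

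These two events and $A$ hold together with probability greater than $1/2$. On their intersection, fix $k\in[N,K]$. Let $t\in[N,k]$ be the last index with $L_t=1$, and put $S=\sum_{i=t}^{k-1}\alpha_i$. The bound on $\rho$ gives $\sum_{i=t}^{k-1}\zeta_i\xi_i\ge(2S-1)_+\log m$. For $t\le i<k$, (12) gives $L_{i+1}\ge L_i-\alpha_i+8\zeta_i\xi_i$. Therefore
$$L_k\ge1-S+8(2S-1)_+\log m\ge\tfrac12 .\qquad∎$$

**Remark 1.** Theorem 2 also holds for PDSG [14] with exact objective gradients, penalty $\rho$, constant dual stepsize $\theta\rho$ and scalar primal stepsizes satisfying (5). Write its dual variable as $\theta\lambda_k$. Its primal step is then (3), and its dual step adds $\max\{-\theta\lambda_k^{j_k},\rho h_{j_k}(x_k)\}$ to coordinate $\bar j_k=j_k$. Lemmas 3 and 4 hold with the same proofs, and Theorem 2 does not use independence of $j_k$ and $\bar j_k$. The stepsizes analyzed in [14] need not satisfy (5).

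## 5. Convergence analysis of SGDPA

### 5.1. Convergence rates when no Slater margin is assumed

A constant stepsize matches the three terms of Theorem 1 during the first pass, up to the constant in the exponent.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $K\ge2$, $1\le\rho\le K$ and $\alpha_k=\alpha=1/(52\rho)$. Let $\hat x$ be the uniform average of the $x_k$ with $\lfloor K/2\rfloor\le k<K$. Then*
$$\mathbb E[\operatorname{err}(\hat x)]\le C\Big[\frac1\rho+e^{-cK/\rho}+\frac{\theta^2\rho}m\Big]\qquad\text{if }K\le m,\ \tau\in[0,1),$$
$$\mathbb E[\operatorname{err}(\hat x)]\le C\Big[\frac1\rho+e^{-cK/\rho}+\frac\rho me^{-cK/m}\Big]\qquad\text{if }K\ge m,\ \tau\in[1/2,1).$$

*Proof.* Use Lemma 2 with $a=0$. Put $V_k=\mathbb E[D_k/\alpha+\|\lambda_k\|^2/\rho]$ and $k_1=\lfloor K/2\rfloor\ge K/3$. Then $V_0\le C\rho$.

By (8), $V_{k+1}+2\mathbb EQ(x_k)\le(1+\frac1{2m})V_k+20/\rho$. Since $Q\ge0$ and $(1+\frac1{2m})^m\le2$,
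$$\mathbb E\|\lambda_k\|^2+\rho\sum_{i<k}\mathbb EQ(x_i)\le C(\rho^2+k)\qquad\forall k\le m. \tag{15}$$
Let $\Delta=1/\rho+\theta^2\rho/m$. Inserting (15) in (7) gives
$$\mathbb ED_{k+1}\le(1-\alpha/2)\mathbb ED_k-2\alpha\mathbb EQ(x_k)+C\alpha\Delta ,$$
and therefore
$$\mathbb ED_k\le16e^{-\alpha k/2}+C\Delta\qquad\forall k\le m. \tag{16}$$
For $K\le m$, sum the same recurrence over $k_1\le k<K$. Lemma 1 and convexity of $Q$ give $\mathbb E[\operatorname{err}(\hat x)]\le\mathbb ED_{k_1}/(\alpha K)+C\Delta$. As $\alpha K\ge1/52$, the first claim follows.

Now let $\tau\ge1/2$ and $K\ge m$. Put $r=\frac12\min\{\alpha,1/m\}$, so that $rK\ge1/104$. By (8),
$$V_{k+1}\le(1-r)V_k-2\mathbb EQ(x_k)+20/\rho .$$
Hence $V_{k_1}\le C\rho e^{-rK/3}+20/(\rho r)$ and $\mathbb E[\operatorname{err}(\hat x)]\le V_{k_1}/K+10/\rho$. The second claim follows from $\rho/K\le\min\{1,\rho/m\}$. ∎

For this stepsize and $\rho\asymp\sqrt m$, (15) gives $\mathbb E\|\lambda_k\|_m^2\le C$ throughout the first pass, for every $\tau$. The plateau therefore occurs even though the dual iterates remain moderate in size.

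**Remark 2.** If $F$ is only convex, the proof of (8) with $a=0$ remains valid with $1/\alpha_k$ in place of $1/\alpha_k-1/2$. Take $\tau=1/2$, $\rho=\sqrt K$ and $\alpha_k=1/(52\rho)$. Summation shows that the average of $x_0,\dots,x_{K-1}$ has expected error at most $V_0/(2K)+10/\rho\le C/\sqrt K$, for every $m$.

### 5.2. Convergence rates when a Slater margin is assumed

A Slater margin limits the total mass of the multipliers stored at the start. Their remaining effect is mostly noise, which decreasing stepsizes reduce. For $\rho\ge2$, set
$$t=\lceil104\rho\log\rho\rceil,\qquad \frac1{\alpha_k}=\beta_k=52\rho+\frac{(k-t)_+}4. \tag{17}$$
We have $\rho\le t\le C\rho^2$. If $t<m$, then (6), (15) and (16) give
$$\max_{k\le t}\mathbb E\|\lambda_k\|^2\le C\rho^2,\qquad \sum_{k\le t}\mathbb E\|h(x_k)_+\|_m^2\le C,\qquad \mathbb ED_t\le C\Delta. \tag{18}$$

**Lemma 7.** *Let Assumptions 1–3 hold with $s>0$. For the stepsizes (17) with $t<m$,*
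$$\mathbb E\,\omega(\theta|\lambda_t|_m)\le\frac{C\theta^2t^2}{s^2m^2}.$$

*Proof.* Let $k\le t$ and $\alpha=1/(52\rho)$. Convexity gives
$$\langle g_k,x_k-\bar x\rangle\ge-16+\pi_k(h_{j_k}(x_k)+s).$$
By (9), $2\rho\pi_kh_{j_k}(x_k)\ge\pi_k^2-\theta^2(\lambda_k^{j_k})^2$. Also $\alpha\|g_k\|^2\le1+\pi_k^2/\rho$. Nonexpansiveness of the projection therefore yields
$$2s\pi_k\le\frac{\|x_k-\bar x\|^2-\|x_{k+1}-\bar x\|^2}\alpha+33+\frac{\theta^2}\rho(\lambda_k^{j_k})^2 .$$
Summing and using (18), we obtain
$$2s\sum_{k=1}^t\pi_k\le Ct+Y,\qquad Y=\frac{\theta^2}\rho\sum_{k=1}^t(\lambda_k^{j_k})^2,\qquad \mathbb EY\le\frac{C\theta^2t\rho}m .$$

Next we pass from the primal indices to the dual ones. By (4) and $\pi_k\ge\rho h_{j_k}(x_k)_+$,
$$\|\lambda_t\|_1\le\sum_{k=1}^t\pi_k+M,\qquad M=\rho\sum_{k=1}^t\big[h_{\bar j_{k-1}}(x_k)_+-h_{j_k}(x_k)_+\big].$$
The point $x_k$ is determined by $\mathcal F_{k-1}$ and $j_{k-1}$. Given these, both $\bar j_{k-1}$ and $j_k$ are uniform. Thus $M$ is a sum of martingale differences, and (18) gives $\mathbb EM^2\le C\rho^2$.

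Consequently $\theta|\lambda_t|_m\le z_1+z_2$, where $z_1=\theta(Ct/s+|M|)/m$ and $z_2=\theta Y/(2sm)$. Considering which of $z_1,z_2$ is larger shows that $\omega(z_1+z_2)\le8z_1^2+16z_2$. Take expectations and use $\rho\le t$ and $s,\theta\le1$. ∎

**Theorem 4.** *Let Assumptions 1–3 hold with $s>0$, and let $\tau\in[0,1)$. Use (17) with $\rho\ge2$ and $2t\le K\le m$. Let $\hat x$ average the $x_k$, $t\le k<K$, with weights proportional to $\beta_k-1/4$. Then*
$$\mathbb E[\operatorname{err}(\hat x)]\le C\Big[\frac1\rho+\frac{\theta^2\rho^2}{mK}+\frac{\theta^2\rho^2\log^2m}{s^2m^2}\Big].$$

*Proof.* Put $U=1/\rho+\theta^2\rho^2\log^2m/(sm)^2$. For $k\ge t$, apply Lemma 2 with $a=\lambda_t$, so that $b_t=0$. Lemma 7 and (18) give
$$\mathbb ER_k\le CU+C\alpha_k\theta^2\rho^2/m .$$

Let $V_k=\mathbb E[(\beta_k-\frac14)D_k+\|b_k\|^2/\rho]$. Since $\beta_{k+1}-\frac14=\beta_k$, (8) gives $V_{k+1}\le(1+\frac1{2m})V_k+\mathbb ER_k$. Moreover, $V_t\le C\rho\Delta$ and $\sum_{k=t}^{K-1}\alpha_k\le C\log m$. As $\rho\le K\le m$, for $t\le k\le K$ we get
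$$\frac{\mathbb E\|b_k\|_m^2}\rho\le\frac{V_k}m\le\frac Cm\Big(\rho\Delta+KU+\frac{\theta^2\rho^2\log m}m\Big)\le CU .$$

Insert this bound in (7) and multiply by $\beta_k-\frac14$. With $T_k=(\beta_k-\frac14)(\beta_k-\frac12)\mathbb ED_k$, the result is
$$2(\beta_k-\tfrac14)\mathbb EQ(x_k)\le T_k-T_{k+1}+C(\beta_k-\tfrac14)U+C\theta^2\rho^2/m .$$
The numbers $\beta_k-\frac14$, $t\le k<K$, sum to at least $K^2/32$. Summation and Lemma 1 give
$$\mathbb E[\operatorname{err}(\hat x)]\le C\Big[\frac{\rho^2\Delta}{K^2}+U+\frac{\theta^2\rho^2}{mK}\Big].$$
Since $\rho\le K$, the first term is bounded by the sum of the other two. ∎

### 5.3. Optimal rates and complexity when the penalty is constant

Define
$$B_s=\min\Big\{\frac\theta{\sqrt m},\ \Big(\frac{\theta^2}{mK_s}\Big)^{1/3}\Big\}.$$
Thus $B_0=\theta/\sqrt m$ and $B_{s/\log m}\le B_s\log^{2/3}m$.

**Corollary 1.** *For $2\le K\le m$, $\tau\in[0,1)$ and $s\in[0,1/3]$,*
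$$c\Big(\frac{\log K}K+B_s\Big)\le\mathcal E_s(K,m,\tau)\le C\Big(\frac{\log K}K+B_{s/\log m}\Big).$$
*In particular,*
$$\mathcal E_0(K,m,\tau)\asymp\frac{\log K}K+\frac{1-\tau}{\sqrt m}.$$

*Proof.* Consider the three terms in Theorem 1. If $\rho\le16K/\log K$, the first is at least $c\log K/K$. Otherwise the second is at least $K^{-1/2}\ge\log K/K$.

If $\rho\le1/B_s$, the first term is at least $cB_s$. If $\rho>m$, the second is at least $e^{-8}$. If $1/B_s<\rho\le m$, the third is at least $e^{-4}B_s$, because $B_s^2\le\theta^2/m$ and $B_s^3\le\theta^2/(mK_s)$. This proves the lower bound.

For the upper bound, let $1/\rho=C_0\log K/K+B_{s/\log m}$, with $C_0$ a large absolute constant. If $\rho<2$, the claim follows from $\operatorname{err}\le20$. Otherwise $\rho\le K$, $e^{-cK/\rho}\le1/K$ and $2t\le K$. Apply Theorem 3 if $B_{s/\log m}=\theta/\sqrt m$, and Theorem 4 if not. ∎

For $\tau\le1/2$ and $s=0$, the optimal error therefore improves by at most a constant factor between iterations $\sqrt m\log m$ and $m$. At $K=m$, error $\mathcal O(\log K/K)$ is attainable if and only if $1-\tau=\mathcal O(\log K/\sqrt K)$. The multipliers are then almost removed from the primal step.

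**Corollary 2.** *There are absolute constants $\epsilon_0,c,C>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(i) If $m\ge C\epsilon^{-2}$, then $\mathcal K_0(\epsilon,m)\asymp\epsilon^{-1}\log\epsilon^{-1}$.*

*(ii) If $\epsilon^{-1}\le m\le c\epsilon^{-2}$, then $\mathcal K_0(\epsilon,m)\asymp m\log\frac1{m\epsilon^2}$.*

*(iii) $\sup_m\mathcal K_0(\epsilon,m)\asymp\epsilon^{-2}$.*

*(iv) If $\sqrt\epsilon\le s\le1/3$, then*
$$\frac c{s\epsilon^{3/2}}\le\sup_m\mathcal K_s(\epsilon,m)\le\frac{C\log^2\epsilon^{-1}}{s\epsilon^{3/2}}.$$

*Proof.* Part (i) follows from Corollary 1 and monotonicity in $K$.

The second bound of Theorem 3, with $\tau=1/2$ and $\rho$ a large constant times $1/\epsilon$, gives for every $m$ and $s$
$$\mathcal K_s(\epsilon,m)\le C\Big[m+m\Big(\log\frac1{m\epsilon^2}\Big)_++\frac1\epsilon\log\frac1\epsilon\Big]. \tag{19}$$
The function $m\mapsto m\log\frac1{m\epsilon^2}$ increases while $m\epsilon^2\le1/e$, and it equals $\epsilon^{-1}\log\epsilon^{-1}$ at $m=\epsilon^{-1}$. Hence (19) proves the upper bound in (ii). For $\tau\le1/2$, Theorem 1 gives
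$$\mathcal E_0(K,m,\tau)\ge ce^{-4K/m}\inf_{\rho>0}\Big[\frac1{1+\rho}+\min\Big\{1,\frac\rho m\Big\}\Big]\ge\frac{c\,e^{-4K/m}}{\sqrt m}.$$
This proves the lower bound in (ii) when $m\epsilon^2$ is below a small absolute constant.

For (iii), the lower bound is (ii) with $m=\lfloor c\epsilon^{-2}\rfloor$. The upper bound is (19) for $m\le C\epsilon^{-2}$ and (i) for larger $m$.

For the lower bound in (iv), take $K=m=\lfloor c_1s^{-1}\epsilon^{-3/2}\rfloor\le c_1\epsilon^{-2}$, with $c_1\le1$. For $\tau\le1/2$,
$$B_s\ge\tfrac12\min\{m^{-1/2},(sm)^{-2/3}\}\ge\tfrac12c_1^{-1/2}\epsilon .$$
If $c_1$ is small, Corollary 1 gives $\mathcal K_s(\epsilon,m)>m$.

For the upper bound, let $m_1=\lceil C_1s^{-1}\epsilon^{-3/2}\log\epsilon^{-1}\rceil$. If $m\ge m_1$, Corollary 1 with $K=m_1$ gives error at most $C(\log m_1/(sm_1))^{2/3}$. This is at most $\epsilon$ when $C_1$ is large. If $m<m_1$, then (19) gives $\mathcal K_s(\epsilon,m)\le Cm_1\log\epsilon^{-1}$. ∎

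By (iii) and Remark 2, strong convexity does not improve the order of the complexity uniformly in $m$. Parts (i) and (ii) also show that the complexity is not monotone in $m$. Repeating every constraint equally often changes neither the problem nor the error criterion. It can nevertheless reduce the worst-case iteration count from order $\epsilon^{-2}$ to order $\epsilon^{-1}\log\epsilon^{-1}$, because the stale multipliers are then drawn less often.

### 5.4. Convergence rates when the penalty grows

The harmful multipliers are created when a large penalty meets a large initial violation. An increasing penalty, as used without multipliers in [2, 10], avoids this.

**Theorem 5.** *Let Assumptions 1 and 2 hold. At iteration $k$ of SGDPA, use $\rho_k=1+k/208$ in both (3) and (4), and take $\alpha_k=1/(52\rho_k)$. Let $\hat x$ average $x_0,\dots,x_{K-1}$ with weights proportional to $\rho_k$. If $\tau\ge1/2$ or $K\le m$, then*
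$$\mathbb E[\operatorname{err}(\hat x)]\le C/K .$$

*Proof.* Lemma 2 concerns a single iteration, so it applies with $\rho=\rho_k$ and $a=0$. Put
$$\beta_k=52\rho_k=52+k/4,\qquad V_k=\mathbb E\big[(\beta_k-\tfrac14)^2D_k/52+\|\lambda_k\|^2\big].$$
Multiply (8) by $\rho_k$, and use (6) and $\beta_k(\beta_k-\frac12)\le(\beta_k-\frac14)^2$. This gives
$$V_{k+1}+2\rho_k\mathbb E\Phi(x_k)\le\Big(1+\frac{(3\theta^2-2)_+}{2m}\Big)V_k+20 .$$
Under either hypothesis, the product of the first $K$ factors is at most $2$. Since $V_0\le C$ and $\Phi\ge0$, we obtain $\sum_{k<K}\rho_k\mathbb E\Phi(x_k)\le CK$. The claim follows from $\sum_{k<K}\rho_k\ge cK^2$, convexity of $\Phi$ and (6). ∎

## 6. Conclusions

We have determined the optimal worst-case error of SGDPA during its first pass, for normalized strongly convex problems, a constant penalty and deterministic stepsizes satisfying (5). A small penalty leaves a feasibility error, while a large one stores multipliers that displace later iterates. For $\tau\le1/2$, this conflict makes the complexity over all $m$ equal to $\Theta(\epsilon^{-2})$, or $\epsilon^{-3/2}$ up to logarithms under a fixed Slater margin. A growing penalty with $\tau\ge1/2$ reduces it to $\mathcal O(\epsilon^{-1})$.

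Our lower bounds concern SGDPA and the version of PDSG in Remark 1; they are not oracle lower bounds. We have not treated stepsizes that violate (5), and a logarithmic gap remains under a Slater margin.

## References

[1] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

[2] O. Fercoq, A. Alacaoglu, I. Necoara and V. Cevher. Almost surely constrained convex optimization. *ICML*, 2019. arXiv:1902.00126.

[3] S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[4] L. Li, K. Deng, J. Hu and C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934, 2026.

[5] M. Li, P. Grigas and A. Atamtürk. On the softplus penalty for constrained convex optimization. arXiv:2305.12603, 2023.

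[6] K. Liu, M. Chen, S. Xiong, Y. Xia and Z. Sun. Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints. arXiv:2609.13925, 2026.

[7] S. Lu. A single-loop gradient descent and perturbed ascent algorithm for nonconvex functional constrained optimization. *ICML*, 2022.

[8] M. Mahdavi, R. Jin and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. *Journal of Machine Learning Research*, 13:2503–2528, 2012.

[9] K. Mishchenko and P. Richtárik. A stochastic penalty model for convex and nonconvex optimization with big constraints. arXiv:1810.13387, 2018.

[10] A. Nedić and T. Tatarenko. Convergence rate of a penalty method for strongly convex problems with linear constraints. *IEEE Conference on Decision and Control*, 2020. arXiv:2004.13417.

[11] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1:97–116, 1976.

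[12] N. K. Singh and I. Necoara. A stochastic perturbed augmented Lagrangian method for smooth convex constrained minimization. arXiv:2503.23572, 2025.

[13] S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

[14] Y. Xu. Primal-dual stochastic gradient method for convex programs with many functional constraints. *SIAM Journal on Optimization*, 30:1664–1692, 2020.
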